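# TSD: Top-Stratum Debiasing Makes the Function Class a Second-Order Cost in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in offline reinforcement learning is how much data it takes to evaluate a policy when the only modeling assumption is that its value function lies in a given class $\mathcal F$. Under pushforward concentrability with coefficient $C$, tournament methods use on the order of $C^2\varepsilon^{-4}\log|\mathcal F|$ transitions, ignoring the horizon, and the optimal rate has been open. We show that, with effective horizon $H$ and failure probability $\delta$, the minimax sample complexity is
$$
\frac{CH^3\log(1/\delta)}{\varepsilon^2}+\frac{CH^2\log|\mathcal F|}{\varepsilon}.
$$
The leading term does not involve the function class. The bounds match up to universal constants when the sampling distribution is known. When it is unknown, the terms of order $1/\varepsilon$ gain a factor $\log(2H)$. Our estimator needs neither Bellman completeness nor a model of the density ratio. It corrects a running estimate using the transitions in the top stratum of an adaptively chosen score. It also has the optimal sensitivity to misspecification.

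## 1. Introduction

A long-standing problem in reinforcement learning is *off-policy evaluation*: estimating the return of one policy from data collected under another. Consider a Markov decision process with finite but arbitrarily large state and action spaces, rewards in $[0,1]$, discount factor $\gamma$, and horizon $H=1/(1-\gamma)$.

Fix a target policy $\pi$ and write $x=(s,a)$. Let $P(\cdot\mid x)$ be the law of the next pair $x'=(s',a')$ under $\pi$, and let $d$ be the known law of the initial pair. We write $\nu(f)$ for the mean of a function $f$ under a distribution $\nu$. The value function and the return satisfy
$$
Q(x)=\mathbb E[r+\gamma Q(x')\mid x],\qquad J=d(Q). \tag{1}
$$
We observe $n$ independent transitions $(x,r,x')$ with $x\sim\mu$, drawing $a'$ from $\pi$ ourselves. We are also given a finite class $\mathcal F$ of functions with values in $[0,H]$. The problem is *realizable* if $Q\in\mathcal F$.

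Realizability and ordinary coverage of the target policy do not suffice for efficient estimation (Foster et al., 2022; Jia et al., 2024). Xie and Jiang (2021) showed that realizability does suffice under a stronger condition, now called pushforward concentrability. Their algorithm, designed for policy learning, runs a tournament among the candidates. Its sample size scales as $C^2\varepsilon^{-4}\log|\mathcal F|$, and they draw attention to this slow rate. Jia et al. (2024) adapted the tournament to evaluation and gave a lower bound of order $1/\varepsilon$. The gap between these bounds leaves the minimax rate undetermined.

We close the gap by estimating $J$ directly. The normalized discounted occupancy $d^\pi$ of the target policy satisfies, for every function $u$,
$$
H\,\mathbb E_{x\sim d^\pi}[u(x)-\gamma u(x')]=d(u). \tag{2}
$$
Doubly robust estimators use (2) to remove the bias of a fitted value function. To do so they must learn the ratio $d^\pi/\mu$, about which realizability says nothing.

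For a *single* function $u$, however, there is a substitute. Let $A$ be the stratum in which $u(x)$ takes its top $1/C$ fraction of values under $\mu$. Pushforward concentrability implies that the mean of $u$ after one step cannot exceed its mean on $A$, and neither can $d(u)$. Hence
$$
H\,\mathbb E_{x\sim\mu}[u(x)-\gamma u(x')\mid x\in A]\ge d(u). \tag{3}
$$
We show that this inequality, applied to a suitable sequence of scores $u$, can do the work of (2). We call the resulting method *top-stratum debiasing* (TSD).

TSD differs from existing methodology in two ways. First, it does not select a candidate. The error in learning $Q$ is generally of order $\sqrt{\log|\mathcal F|/n}$, and an analysis that goes through selection passes this error on to $J$. Our estimator pays only its square. Second, it does not estimate importance weights. Its weights take just two values and need not resemble $d^\pi/\mu$.

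Our contributions are the following.

1. We construct an estimator whose error has a leading term of order $\sqrt{CH^3\log(1/\delta)/n}$. The class contributes only a term of order $\log|\mathcal F|/n$ and an approximation error (Theorem 2.2).
2. We prove that all three terms are necessary, including their dependence on $C$ and $H$ (Theorem 3.1).
3. We derive confidence intervals for infinite classes and a guarantee for policy selection (Corollaries 4.1 and 4.2).

Section 2 presents the algorithm and its guarantee. Section 3 gives the lower bound and the main lemmas, and Section 4 gives the applications. Sections 5 and 6 discuss related work and conclude. Full proofs are in the Supplementary Materials.

## 2. Definition, Algorithmic Construction, and Validity

**Definition 2.1 (Pushforward concentrability).** Let $C\ge1$. A distribution $\nu$ is *covered* if $\nu(x)\le C\mu(x)$ for all $x$. The problem has pushforward coefficient at most $C$ if $d$ is covered and $P(\cdot\mid x)$ is covered whenever $\mu(x)>0$.

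Assumption 1 of Xie and Jiang (2021) implies this condition for every target policy, with the same $C$. We allow misspecification and write
$$
\varepsilon_{\mathcal F}=\min_{f\in\mathcal F}\|f-Q\|_\infty .
$$
The algorithm takes $C$ as an input. It does not need $\mu$ or $\varepsilon_{\mathcal F}$.

To describe it, divide all rewards and value functions by $H$. In these *normalized units*, $f\in[0,1]$ and $r\in[0,1-\gamma]$. The residual of a function $f$ on a transition is
$$
e_f=r+\gamma f(x')-f(x)\in[-1,1].
$$
The parameters are
$$
k=\lceil4\log(2H)\rceil,\quad B=\lceil2Ck\rceil,\quad T=\lfloor n/B\rfloor,\quad N=kT,
$$
$$
\ell=\log(5/\delta),\quad \alpha=\sqrt{H\ell/N},\quad \lambda=1/500 .
$$

The algorithm keeps a weight $w(f,\sigma)$ for each candidate $f\in\mathcal F$ and each sign $\sigma\in\{-1,1\}$. Let $\langle\cdot\rangle$ denote the average under the current normalized weights. Define the following functions of $x$:
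$$
\bar f=\langle f\rangle,\qquad \phi_f=f-\bar f,\qquad v=\langle\phi_f^2\rangle+\alpha,\qquad D=1+\bar f(1-\bar f),
$$
$$
g=\langle\sigma\phi_f\rangle,\qquad \Psi=\frac vD,\qquad c_f=\frac{2\phi_f}{D}-\frac{v(1-2\bar f)}{D^2}. \tag{4}
$$
The *score* is $u=g+\Psi$. The term $g$ indicates the direction in which bias may have accumulated, and $\Psi$ measures disagreement among the candidates.

**Algorithm 1 (Top-stratum debiasing).** Initialize $w(f,\sigma)=1/(2|\mathcal F|)$. Repeat the following steps for $T$ rounds.

1. *Stratify.* Compute (4) and read the next $B$ transitions. Keep the $k$ with the largest $u(x)$, breaking ties by position. For each kept transition, set $I=\mathbf 1\{u(x)>0\}$.
2. *Estimate.* For each kept transition, record $\theta=d(\bar f)+2HI\,e_{\bar f}$.
3. *Update.* For each kept transition and each $(f,\sigma)$, compute
$$
\Delta_f=\gamma\phi_f(x')-\phi_f(x),\qquad b_f=\frac{d(\phi_f)}{2H}+I\Delta_f,\qquad q_f=\lambda I\,c_f(x)\,e_f,
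$$
$$
y(f,\sigma)=\lambda\sigma b_f+(q_f+q_f^2)+\frac{\lambda\alpha}{8}Ie_f^2. \tag{5}
$$
Multiply $w(f,\sigma)$ by the exponential of the average of $y(f,\sigma)$ over the $k$ kept transitions.

Return $\widehat J$, defined as $H$ times the average of the $N$ recorded values of $\theta$.

Once the numbers $d(f)$ are available, the algorithm takes $O(n|\mathcal F|)$ arithmetic operations. Its update is explained by the identity
$$
\theta-d(f)=2H\,(Ie_f-b_f), \tag{6}
$$
which follows from $\Delta_f=e_f-e_{\bar f}$. If $f=Q$, then $Ie_f$ is mean-zero noise and $b_f$ accounts for the rest of the error. The first term of (5) tracks $b_f$. The second is a test that the true value function is unlikely to fail. The third tracks the variance of the noise.

When $\mu$ is known, we use a variant with $k=1$ and $N=T=\lfloor n/(2C)\rfloor$. In Step 1, it computes a covered distribution $\nu$ that maximizes $\nu(u_+)$, where $u_+=\max(u,0)$. It then reads transitions until one is accepted, accepting each with probability $\nu(x)/(C\mu(x))$. If the data run out, it returns zero.

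**Theorem 2.2 (Error of TSD).** *Suppose the pushforward coefficient is at most $C$, $\delta\in(0,1)$, and $N\ge16H\ell$. With probability at least $1-\delta$, Algorithm 1 satisfies, in the original units,*
$$
|\widehat J-J|\le
\underbrace{18\sqrt{\frac{H^3\ell}{N}}}_{\text{noise}}
+\underbrace{\frac{2000\,kH^2\log(10|\mathcal F|/\delta)}{N}}_{\text{cost of the class}}
+\underbrace{15H\varepsilon_{\mathcal F}}_{\text{misspecification}}. \tag{7}
$$
*The same bound holds for the known-$\mu$ variant, with its values of $k$ and $N$. In both cases $N\ge n/(6C)$.*

*Proof sketch.* The score is chosen so that the growth of the total weight is controlled by the two sides of (3). The total weight therefore stays small. This bounds the weights of the best candidate with both signs, and so bounds its accumulated $b_f$ and its accumulated squared residual. A martingale inequality and (6) finish the argument. The full proof is in Supplementary Material A.1. ∎

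If $N<16H\ell$, then $n=O(CH\ell)$, and the trivial error bound $H$ is already $O(\sqrt{CH^3\ell/n})$.

## 3. Properties of TSD

We now show that none of the three terms in (7) can be removed.

**Theorem 3.1 (Minimax lower bound).** *There is a universal constant $c>0$ with the following property. Let $\gamma\in[1/2,1)$, $C\ge4$, $K\ge2$, $\varepsilon_0\ge0$, $n\ge1$, and $0<\delta\le1/16$. For every estimator, even one that knows $\mu$, there is a problem with pushforward coefficient at most $C$, $|\mathcal F|\le K$, and $\varepsilon_{\mathcal F}\le\varepsilon_0$ on which, with probability greater than $\delta$,*
$$
|\widehat J-J|\ge c\min\left\{H,\ \sqrt{\frac{CH^3\log(1/\delta)}{n}}+\frac{CH^2\log K}{n}+H\varepsilon_0\right\}. \tag{8}
$$

*Proof sketch.* The main step concerns the middle term. A long-lived state leads, with probability $1/H$ per step, to a block of states indexed by sign vectors. We tilt both the entrance to the block and its outcome by $\tau$, along the same hidden coordinate. The return changes by order $H\tau^2$, and the direction of the change cannot be determined until $n\tau^2$ is of order $CH\log K$. The full proof is in Supplementary Material A.2. ∎

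Theorems 2.2 and 3.1 determine the minimax risk up to constants when $\mu$ is known. When it is unknown, the noise and misspecification terms remain optimal, and the term of order $1/n$ carries an extra factor $O(\log 2H)$. Taking $\varepsilon_0=0$ and solving for $n$ gives the sample complexity in the abstract, for all $\varepsilon$ below a universal constant times $H$.

### 3.1. Supporting lemmas

Theorem 2.2 rests on three lemmas. The first is a version of (3) that does not require knowledge of $\mu$.

**Lemma 3.2 (Top stratum).** *Fix a function $u$ and apply Step 1 of either version of the algorithm to fresh data. Then*
$$
\mathbb E\left[\frac1k\sum_{\text{kept}}2HI\,\big(u(x)-\gamma u(x')\big)\right]\ge d(u).
$$

*Proof sketch.* A batch is likely to contain $k$ draws from any given covered distribution, and the top $k$ scores are at least as large as theirs. See Supplementary Material A.3. ∎

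The next two lemmas use normalized units and assume $\alpha\le1/4$. This is equivalent to $N\ge16H\ell$.

**Lemma 3.3 (Curvature).** *For any weights and any transition, there is a number $R\ge0$ such that, with $c_f=c_f(x)$,*
$$
\langle c_fe_f\rangle\le\gamma\Psi(x')-\Psi(x)+\frac\alpha H-R, \tag{9}
$$
$$
\langle\Delta_f^2\rangle\le\tfrac94R,\qquad
\langle c_f^2e_f^2\rangle\le38R,\qquad
\alpha\langle e_f^2\rangle\le\tfrac{17}8R. \tag{10}
$$

*Proof sketch.* The function $\Psi$ is a squared norm divided by a positive concave function, so it is jointly convex in $(\bar f,\phi)$. We take $R$ to be its gap above a tangent plane. See Supplementary Material A.4. ∎

**Lemma 3.4 (Total weight).** *Let $Z_t$ be the sum of the weights at the start of round $t$. Then*
$$
\mathbb E[Z_{t+1}\mid\text{rounds }1,\dots,t-1]\le Z_t\,e^{\lambda\alpha/H}.
$$

*Proof sketch.* Expand the exponential update to second order. The term $-R$ in (9) pays for the second-order terms that depend on the transition. Lemma 3.2 controls the rest. See Supplementary Material A.5. ∎

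## 4. Inference via TSD

We give two consequences of Theorem 2.2, assuming its sample-size condition throughout.

### 4.1. Confidence intervals for infinite classes

The right side of (7) is computable whenever a bound on $\varepsilon_{\mathcal F}$ is available. This gives confidence intervals whose leading width does not depend on the class.

**Corollary 4.1.** *Suppose the pushforward coefficient is at most $C$ and $Q$ belongs to a class $\mathcal G$ of $[0,H]$-valued functions. Run Algorithm 1 on a finite $\rho$-cover $\mathcal F_\rho\subseteq\mathcal G$ in the supremum norm. Let $W$ be the right side of (7) with $\varepsilon_{\mathcal F}$ replaced by $\rho$. Then $[\widehat J-W,\widehat J+W]$ contains $J$ with probability at least $1-\delta$.*

*If $\log|\mathcal F_\rho|=O(\rho^{-p})$ for some $p\in(0,1)$, then the choice $\rho=n^{-1/(1+p)}$ gives, for fixed $C$, $H$ and $\delta$,*
$$
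W\le45\sqrt{\frac{CH^3\ell}{n}}+O\big(n^{-1/(1+p)}\big),
$$
*and the last term is $o(n^{-1/2})$.*

*Proof.* The cover has approximation error at most $\rho$. Apply Theorem 2.2, using $N\ge n/(6C)$ and $18\sqrt6<45$. With the stated $\rho$, both $\rho$ and $\rho^{-p}/n$ equal $n^{-1/(1+p)}$. ∎

### 4.2. Policy selection

**Corollary 4.2.** *Let $\Pi$ be a finite set of policies. Suppose each has pushforward coefficient at most $C$ and a value function in $\mathcal F$. Evaluate each policy on the same data with failure probability $\delta/|\Pi|$, where $\delta\le1/2$, and select the largest estimate. For $\varepsilon\le H$, the selected policy is within $\varepsilon$ of the best in $\Pi$ with probability at least $1-\delta$, using*
$$
n=O\left(\frac{CH^3\log(|\Pi|/\delta)}{\varepsilon^2}+\frac{CH^2\log(2H)\log(|\Pi||\mathcal F|/\delta)}{\varepsilon}\right)
$$
*transitions.*

*Proof.* By Theorem 2.2 and a union bound, every estimate has error at most $\varepsilon/2$. ∎

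## 5. Related Work

**Learning from realizability alone.** Pushforward concentrability goes back to Munos (2003). The closest results to ours are those of Xie and Jiang (2021) and Jia et al. (2024). The latter also treat the weaker condition of aggregated concentrability, which we do not address. Liu et al. (2025) obtain an $\varepsilon^{-2}\log|\mathcal F|$ rate with a tournament based on least-squares temporal differences, under a different condition involving smallest singular values. Van der Laan and Kallus (2026) avoid Bellman completeness through occupancy weighting. The hidden-state construction for the last term of (8) uses the planted-subset idea of Foster et al. (2022). Amortila et al. (2023) establish related approximation factors for linear classes.

**Debiasing.** Step 2 of our algorithm has the form of a doubly robust estimator. Earlier estimators of this form in reinforcement learning model the density ratio (Uehara et al., 2020; Kallus and Uehara, 2022). Bounds that confine model complexity to lower-order terms are known for tabular problems (Yin and Wang, 2020) and Bellman-complete linear classes (Duan et al., 2020). In one-step problems, balancing weights achieve this without a ratio model (Athey et al., 2018; Hirshberg and Wager, 2021). Those weights depend only on covariates. Balancing (2) directly on the sample would make each weight depend on its own next state, and hence on its own noise. Our sequential construction avoids that dependence.

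**Proof techniques.** Choosing each action to keep a sum of signed exponential weights small is standard in defensive forecasting and online multicalibration (Vovk et al., 2005; Gupta et al., 2022). The coupling in Lemma 3.2 is the one used in smoothed online learning (Haghtalab et al., 2021). Lemma 3.3 plays the role of the total-variance argument of Azar et al. (2013). Perturbing two nuisance functions together is a standard route to semiparametric lower bounds (Robins et al., 2009).

## 6. Conclusions

We have determined the minimax rate of off-policy evaluation under realizability and pushforward concentrability, up to a factor $\log(2H)$ in the lower-order term when $\mu$ is unknown. At small error, a large finite class costs no more than a class of two functions, up to a constant factor. The key step is that the top stratum of a score can replace the unknown occupancy measure for that one score.

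Several questions remain. We do not know whether the factor $\log(2H)$ is necessary. The algorithm requires an upper bound on $C$ and enumerates the class. Its constants have not been optimized, and we have not studied its empirical performance.

# Supplementary Materials

## A. Proofs

We use three standard facts.

- **(F1)** We have $e^{z-z^2}\le1+z$ for $|z|\le1/2$, and $e^z\le1+z+z^2$ for $|z|\le1$.
- **(F2)** A binomial variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$.
- **(F3)** For any test between two distributions, the sum of the two error probabilities is at least $1-\mathrm{TV}$ and at least $\frac12e^{-\mathrm{KL}}$. Also, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. See Tsybakov (2009, Chapter 2) for the testing bounds; the last inequality is Cauchy–Schwarz.

In normalized units, $|\phi_f|\le1$ and $\langle\phi_f^2\rangle\le1/4$. When $\alpha\le1/4$, it follows that
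$$
v\le\tfrac12,\qquad 1\le D\le\tfrac54,\qquad |c_f|\le\tfrac52,\qquad |b_f|\le\tfrac52,\qquad |q_f|\le\tfrac1{200}. \tag{11}
$$

### A.1. Proof of Theorem 2.2

We work in normalized units. Let $\zeta=\varepsilon_{\mathcal F}/H$, and fix $f^\circ\in\mathcal F$ with $\|f^\circ-Q\|_\infty\le\zeta$. Write $e,b,q$ for $e_{f^\circ},b_{f^\circ},q_{f^\circ}$. All sums run over the $N$ kept transitions. For the known-$\mu$ variant, suppose for now that the data stream is infinite.

**Step 1: Concentration.** In each round, first reveal the pairs $x$ that are read, together with any acceptance coins. These determine which transitions are kept. Then reveal $(r,x')$ for the kept transitions one at a time.

Given everything revealed before it, each $(r,x')$ has its true conditional law given $x$, while $I$ and $c_{f^\circ}(x)$ are already determined. By (1), the conditional mean of $e$ is at most $2\zeta$ in absolute value.

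Suppose $z_1,\dots,z_N$ are adapted to this order, with $|z_i|\le1/2$ and conditional means at most $m$. By (F1),
$$
\mathbb E\exp\Big(\sum_i(z_i-z_i^2)\Big)\le e^{mN}.
$$
Markov's inequality then gives $\sum_i(z_i-z_i^2)\le\ell+mN$ with probability at least $1-\delta/5$.

Apply this to $z=-q$ with $m=5\lambda\zeta$, and to $z=\pm\alpha Ie/8$ with $m=\alpha\zeta/4$. With probability at least $1-3\delta/5$,
$$
\sum(q+q^2)\ge-\ell-5\lambda\zeta N, \tag{12}
$$
$$
\Big|\sum Ie\Big|\le\frac\alpha8\sum Ie^2+\frac{8\ell}\alpha+2\zeta N. \tag{13}
$$
Since $Z_1=1$, Lemma 3.4 and Markov's inequality give, with probability at least $1-\delta/5$,
$$
\log Z_{T+1}\le\ell+\frac{\lambda\alpha T}{H}. \tag{14}
$$
Assume that (12)–(14) hold.

**Step 2: The weights of $f^\circ$.** Put $L=\log(10|\mathcal F|/\delta)=\log(2|\mathcal F|)+\ell$. For either sign $\sigma$, the final weight of $(f^\circ,\sigma)$ is
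$$
\frac1{2|\mathcal F|}\exp\Big(\frac1k\sum y(f^\circ,\sigma)\Big)\le Z_{T+1}.
$$
By (14), $\sum y(f^\circ,\sigma)\le kL+\lambda\alpha N/H$. Take $\sigma$ to be the sign of $\sum b$. Substituting (5) and (12), and using $\ell\le kL$, gives
$$
\Big|\sum b\Big|+\frac\alpha8\sum Ie^2\le\frac{2kL}\lambda+\frac{\alpha N}H+5\zeta N.
$$
Combining this with (13),
$$
\Big|\sum b\Big|+\Big|\sum Ie\Big|\le1000kL+\frac{\alpha N}H+\frac{8\ell}\alpha+7\zeta N.
$$

**Step 3: The estimation error.** By (6) and $\alpha^2=H\ell/N$,
$$
\Big|\frac1N\sum\theta-d(f^\circ)\Big|\le\frac{2000kHL}N+18\alpha+14H\zeta.
$$
Adding $|d(f^\circ)-d(Q)|\le\zeta\le H\zeta$ and multiplying by $H$ gives (7).

In the known-$\mu$ variant, each transition is accepted with conditional probability exactly $1/C$. The number accepted among the first $n$ is therefore binomial. By (F2), the data run out with probability at most
$$
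e^{-n/(8C)}\le e^{-N/4}\le\delta/5.
$$
The total failure probability is at most $\delta$ in both cases.

Finally, $T\ge1$. For Algorithm 1, $B\le3Ck$ and $T\ge n/(2B)$, so $N\ge n/(6C)$. For the variant, $N\ge n/(4C)$. ∎

### A.2. Proof of Theorem 3.1

It suffices to prove the bound for each of the three terms separately, truncated at $H$. Each construction has a single action and two alternatives $\sigma=\pm1$, with returns $J_0+\sigma\eta$. An estimate with error less than $\eta$ identifies $\sigma$, so we can apply (F3). Within each construction, $\mu$, $d$ and $\mathcal F$ are fixed.

**A common construction.** The states are $s_0$, a block $\mathcal Z=\{-1,1\}^M$, and two absorbing states $\top$ and $\bot$. The process starts at $s_0$. The reward is $1$ at $\top$ and $0$ elsewhere.

Let $\mathbb E_z$ denote the uniform average over $\mathcal Z$. Choose functions $p,h:\mathcal Z\to[-1,1]$ with $\mathbb E_zp=0$, and define the transitions as follows.

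- From $s_0$, stay with probability $\gamma$, and move to $z\in\mathcal Z$ with probability $2^{-M}(1+p(z))/H$.
- From $z\in\mathcal Z$, move to $\top$ with probability $(1+h(z))/2$, and to $\bot$ otherwise.

The distribution $\mu$ gives mass $1/C$ to each of $s_0$ and $\top$. It spreads mass $2/(CH)$ uniformly over $\mathcal Z$ and gives the rest to $\bot$. Since $H\ge2$ and $C\ge4$, we have $\mu(\bot)\ge1/C$. Also,
$$
P(z\mid s_0)\le2^{1-M}/H=C\mu(z).
$$
Hence the pushforward coefficient is at most $C$.

Equation (1) gives $Q(z)=\gamma H(1+h(z))/2$, and therefore
$$
J=\frac{\gamma^2H}{2(1+\gamma)}\Big(1+\mathbb E_z[(1+p)h]\Big). \tag{15}
$$
The prefactor is at least $H/12$. In Steps 1 and 2, $\mathcal F$ consists of the value functions of the problems considered, so $\varepsilon_{\mathcal F}=0$.

**Step 1: The noise term.** Take $M=1$, $p=0$ and $h=\sigma\tau$, where
$$
\tau^2=\min\Big\{\frac14,\frac{CH\log(1/(8\delta))}{6n}\Big\}.
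$$
By (15), $\eta\ge H\tau/12$. Only transitions from $\mathcal Z$ distinguish the two alternatives. The divergence between the two sample laws is thus
$$
\mathrm{KL}=\frac{2n}{CH}\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{6n\tau^2}{CH}\le\log\frac1{8\delta}.
$$
By (F3), one of the error probabilities is at least $2\delta$. Since $\log(1/(8\delta))\ge\frac14\log(1/\delta)$ for $\delta\le1/16$, this proves the first term.

**Step 2: The cost of the class.** Let $M=\lfloor K/2\rfloor$. For each $j\in\{1,\dots,M\}$ and each sign $\sigma$, take
$$
p(z)=\tau z_j,\qquad h(z)=\sigma\tau z_j,\qquad
\tau^2=\min\Big\{1,\frac{CH\log(1+M/4)}{3n}\Big\}.
$$
There are at most $K$ value functions. Since $\mathbb E_z[(1+p)h]=\sigma\tau^2$, equation (15) gives $\eta\ge H\tau^2/12$.

Let $\mathbb P_0$ be the law of the data when $p=h=0$. Relative to it, the likelihood ratio $\Lambda_{j,\sigma}$ of one transition equals

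- $1+\tau z_j$ for a move from $s_0$ to $z$;
- $1+\sigma\tau z_j$ for a move from $z$ to $\top$;
- $1-\sigma\tau z_j$ for a move from $z$ to $\bot$;
- $1$ otherwise.

The first three cases have total probability $3/(CH)$ under $\mathbb P_0$, and in each of them $z$ is uniform. It follows that
$$
\mathbb E_0[\Lambda_{j,\sigma}\Lambda_{j',\sigma}]=1+\frac{3\tau^2}{CH}\,\mathbf 1\{j=j'\}.
$$
Let $\mathbb P_\sigma$ be the law of all $n$ transitions when $j$ is chosen uniformly. Then
$$
\chi^2(\mathbb P_\sigma\,\|\,\mathbb P_0)=\frac{(1+3\tau^2/(CH))^n-1}{M}\le\frac14.
$$
Each mixture is therefore within total variation $1/4$ of $\mathbb P_0$, and $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. By (F3), some problem in the family has error probability at least $1/4>\delta$. Since $\log(1+M/4)$ is at least a universal constant times $\log K$, this proves the second term.

**Step 3: Misspecification.** Put $\tau=\min\{\varepsilon_0,1\}/2$. Take $4n^2$ pairs of states, and let $\mu$ and $d$ be uniform on all states. Independently in each pair, label one state *high* and the other *low* by a fair coin. High states have reward $1/2+\tau$, and low states have reward $1/2-\tau$.

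If $\sigma=1$, every state moves to a uniformly random high state. If $\sigma=-1$, every state moves to a uniformly random low state. The pushforward coefficient is $2$, and
$$
Q(s)=r(s)+\gamma H\big(\tfrac12+\sigma\tau\big),\qquad J=\frac H2+\sigma\gamma H\tau.
$$
Let $\mathcal F$ consist of the two constant functions $H(1/2\pm\tau)$. Then $\varepsilon_{\mathcal F}\le2\tau\le\varepsilon_0$ and $\eta\ge H\tau/2$.

The $2n$ observed states have independent uniform pair indices, whatever the labels and the value of $\sigma$. These indices are all distinct with probability at least $1/2$. Condition on any distinct indices and average over the labels. The positions within pairs and the signs of the reward perturbations are then independent fair bits under both alternatives.

The two mixtures are thus within total variation $1/2$. By (F3), some labeling and sign have error probability at least $1/4$. This proves the third term. ∎

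### A.3. Proof of Lemma 3.2

Let $S$ be the maximum of $\nu(u_+)$ over covered distributions, and let $\nu$ attain it. We first show that
$$
\mathbb E\Big[\frac1k\sum_{\text{kept}}u_+(x)\Big]\ge\Big(1-\frac1{2H}\Big)S. \tag{16}
$$
In the known-$\mu$ variant, the accepted pair has law $\nu$, so (16) is immediate.

For Algorithm 1, write $\mu=\frac1C\nu+(1-\frac1C)\nu'$ for some distribution $\nu'$. Generate each pair in the batch by first choosing one of these two components. The number of draws from $\nu$ is binomial with mean $B/C\ge2k$. By (F2), it is at least $k$ with probability at least
$$
1-e^{-k/4}\ge1-\frac1{2H}.
$$
Conditional on this event, the first $k$ such draws have law $\nu$. The sum of $u_+$ over the kept pairs is at least its sum over these draws. Outside the event, the sum is nonnegative. This proves (16).

The choice of kept transitions does not depend on their next pairs. Each kept $x'$ therefore has conditional law $P(\cdot\mid x)$, which is covered. Hence $\mathbb E[I\,u(x')]\le S$. Since $I\,u(x)=u_+(x)$, the expectation in the lemma is at least
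$$
2H\Big(1-\frac1{2H}-\gamma\Big)S=S\ge d(u),
$$
where the last inequality holds because $d$ is covered. ∎

### A.4. Proof of Lemma 3.3

For $a\in[0,1]$ and a vector $m$ in a Euclidean space, define
$$
\psi(a,m)=\frac{\|m\|^2}{1+a(1-a)}.
$$
Take two points $(a,m)$ and $(a^+,m^+)$, with denominators $D$ and $D^+$. Put
$$
e=a^+-a,\qquad \Delta=m^+-m,\qquad \beta=m/D,
$$
$$
R=\|\beta\|^2e^2+\frac{\|m^+-D^+\beta\|^2}{D^+}.
$$
We have $D^+=D+(1-2a)e-e^2$. Expanding the square in $R$ gives the identity
$$
\psi(a^+,m^+)-\psi(a,m)=2\,\beta\cdot\Delta-\|\beta\|^2(1-2a)e+R. \tag{17}
$$
The first two terms on the right are linear in $(e,\Delta)$, and $R\ge0$. Thus $\psi$ has a supporting plane at every point and is convex.

Moreover, $\Delta=(m^+-D^+\beta)+(D^+-D)\beta$ and $|D^+-D|\le|e|$. By Cauchy–Schwarz,
$$
\|\Delta\|^2\le(D^++1)R\le\tfrac94R. \tag{18}
$$

We apply these facts to vectors $((z_f)_f,t)$ with squared norm $\langle z_f^2\rangle+t^2$. Take
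$$
a=\bar f(x),\qquad m=\big((\phi_f(x))_f,\sqrt\alpha\big),
$$
$$
a^+=r+\gamma\bar f(x'),\qquad m^+=\big((\gamma\phi_f(x'))_f,\sqrt\alpha\big).
$$
Then $\psi(a,m)=\Psi(x)$, $e=e_{\bar f}$, $\Delta=((\Delta_f)_f,0)$, and $\|\beta\|^2=v/D^2$, where $v=v(x)$.

We have $e_f=e+\Delta_f$ and $\langle\phi_f\rangle=\langle\Delta_f\rangle=0$. The definition of $c_f$ therefore gives
$$
\langle c_fe_f\rangle=2\,\beta\cdot\Delta-\|\beta\|^2(1-2a)e.
$$
The point $(a^+,m^+)$ is the convex combination
$$
\gamma\Big(\bar f(x'),\big((\phi_f(x'))_f,\sqrt\alpha\big)\Big)+(1-\gamma)\Big(Hr,\big(0,\sqrt\alpha\big)\Big),
$$
where $Hr\in[0,1]$. By convexity, $\psi(a^+,m^+)\le\gamma\Psi(x')+\alpha/H$. Together with (17), this proves (9).

The first bound in (10) is (18). For the second, $\langle\phi_f\rangle=0$ and (11) give
$$
\langle c_f^2\rangle=\frac{4\langle\phi_f^2\rangle}{D^2}+\frac{v^2(1-2a)^2}{D^4}\le\tfrac92\|\beta\|^2.
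$$
Consequently,
$$
\langle c_f^2e_f^2\rangle\le2\langle c_f^2\rangle e^2+2\cdot\tfrac{25}4\langle\Delta_f^2\rangle\le9R+\tfrac{225}8R\le38R.
$$
For the third, $\alpha\le v\le\frac{25}{16}\|\beta\|^2$ and $\alpha\le\frac14$, so
$$
\alpha\langle e_f^2\rangle=\alpha e^2+\alpha\langle\Delta_f^2\rangle\le\tfrac{25}{16}R+\tfrac9{16}R=\tfrac{17}8R.
$$
∎

### A.5. Proof of Lemma 3.4

Fix the weights at the start of the round and consider one kept transition. By (11), $|y|\le1$. Applying $(z_1+z_2+z_3)^2\le3(z_1^2+z_2^2+z_3^2)$ to the three terms of (5), and using (11) again, gives
$$
y^2\le3\lambda^2b_f^2+4q_f^2+\frac{\lambda\alpha}8Ie_f^2.
$$
By (F1),
$$
e^y\le1+\lambda\sigma b_f+q_f+3\lambda^2b_f^2+5q_f^2+\frac{\lambda\alpha}4Ie_f^2. \tag{19}
$$

We now average over $(f,\sigma)$. The definition of $g$ gives
$$
\langle\sigma b_f\rangle=\frac{d(g)}{2H}+I\big(\gamma g(x')-g(x)\big).
$$
By Jensen's inequality, $\langle d(\phi_f)^2\rangle\le d(v)\le\frac54d(\Psi)$. Together with (10), this yields
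$$
\langle b_f^2\rangle\le\frac{\langle d(\phi_f)^2\rangle}{2H^2}+2I\langle\Delta_f^2\rangle\le\frac{d(\Psi)}H+\tfrac92IR.
$$
Lemma 3.3 also gives
$$
\langle q_f\rangle\le\lambda I\big(\gamma\Psi(x')-\Psi(x)\big)+\frac{\lambda\alpha}H-\lambda IR,
$$
$$
\langle q_f^2\rangle\le38\lambda^2IR,\qquad
\frac{\lambda\alpha}4I\langle e_f^2\rangle\le\tfrac{17}{32}\lambda IR.
$$

Substitute these bounds into (19). With $\lambda=1/500$, the coefficient of $IR$ is
$$
-\lambda+\tfrac{27}2\lambda^2+190\lambda^2+\tfrac{17}{32}\lambda<0.
$$
The coefficient of $d(\Psi)$ is $3\lambda^2/H\le\lambda/(2H)$, and $\Psi\ge0$. Since $u=g+\Psi$, we obtain
$$
\langle e^y\rangle\le1+\frac{\lambda\alpha}H+\frac\lambda{2H}\Big[d(u)-2HI\big(u(x)-\gamma u(x')\big)\Big]. \tag{20}
$$

By convexity of the exponential,
$$
\frac{Z_{t+1}}{Z_t}=\Big\langle\exp\Big(\frac1k\sum_{\text{kept}}y\Big)\Big\rangle\le\frac1k\sum_{\text{kept}}\langle e^y\rangle.
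$$
The score $u$ is determined by the earlier rounds, and the current round uses fresh data. By Lemma 3.2, the bracket in (20), averaged over the kept transitions, has nonpositive conditional expectation. Hence the conditional expectation of $Z_{t+1}/Z_t$ is at most $1+\lambda\alpha/H\le e^{\lambda\alpha/H}$. ∎
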